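# How Much Exploration Does a Gradient Model Need? Sharp Thresholds for Independently Sampled States

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-propagating through a learned model requires the derivative of the next state with respect to the action. DDPPO (Li et al., 2022) learns it by fitting finite differences between nearest neighbours in the replay buffer. We determine how much exploration this loss needs, and how much any method needs. The buffer holds $N$ transitions of a system with Lipschitz Jacobian. States are independent and uniform in $[0,1]^k$ with $k\ge3$, and actions are a known smooth policy plus Gaussian noise of size $\sigma\le N^{-1/k}$.

For deterministic dynamics, the DDPPO objective with fixed hyperparameters has a threshold at $\sigma\asymp N^{-2/k}$, provided that the architecture is fixed or the number of neighbours is at least the input dimension. Above the threshold, a class containing the true dynamics recovers the Jacobian at most samples. Below it, there is a quadratic system on which adding the gradient loss asymptotically turns an exact policy gradient into its negative.

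We then prove that, with Gaussian transition noise of size $\tau\ge0$, the minimax error of the action Jacobian is of order
$$\min\Big\{1,\Big(\frac{N^{-4/k}+\tau^2}{N\sigma^2}\Big)^{1/(k+2)}\Big\}.$$
The lower bound also covers adaptive exploration of the same amplitude. For deterministic dynamics, the exploration threshold can therefore be reduced by a factor of order $\sqrt N$, and no further.

## 1 Introduction

Model-based reinforcement learning fits the environment and uses the fit to improve a policy. A differentiable model supplies policy gradients through the chain rule (Heess et al., 2015; Clavera et al., 2020). Li et al. (2022) bound the bias of these gradients in terms of prediction error and Jacobian error. To reduce the latter, their algorithm DDPPO trains a separate gradient model on directional differences between nearby transitions. They leave the design of a better gradient estimator to future work.

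The difficulty is that a learner cannot generally return to a state and try another action. Its buffer lies in a thin tube around the graph of the behaviour policy. The policy gradient needs the derivative across this tube, while nearest neighbours are separated mainly along it.

We first analyze the DDPPO objective on such data. Neighbouring states are about $h=N^{-1/k}$ apart. Both the curvature of the policy and the Taylor remainder of the dynamics contribute terms of order $h^2$ to their differences. When $\sigma\ll h^2$, the loss uses the first term to explain the second, and reports the result as an effect of the action. This can happen even when the prediction loss alone identifies that effect exactly.

We then ask whether the scale $h^2$ is unavoidable. It is not: regressing second differences on the recorded exploration noise works whenever $\sigma\gg h^2/\sqrt N$. Our main lower bound shows that nothing works below this scale. Since observations may be exact, the proof must hide the effect of the actions in the unknown smooth dynamics themselves.

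Under the sampling model of Section 2, the contributions are:

1. **A threshold for DDPPO.** Under Assumption 2, the threshold for deterministic dynamics is $\sigma\asymp N^{-2/k}$. Below it, the loss can reverse the policy gradient at every fixed horizon (Theorem 1 and Corollary 1).
2. **A lower bound for every learner.** It covers noiseless transitions and adaptive actions of the same amplitude. If $\sigma\ll N^{-2/k-1/2}$, even the sign of a one-step policy gradient cannot be determined in the worst case (Theorem 2).
3. **A matching estimator.** A nearest-neighbour method attains the lower bound up to constants, with no logarithmic loss (Theorem 3).

## 2 Preliminaries

**Environment and data:** Let $\mathcal S=[0,1]^k$ and let actions lie in $\mathbb R^m$. The dynamics are a map $M:\mathcal S\times\mathbb R^m\to\mathbb R^k$ with Lipschitz Jacobian $DM$. Let $\mathcal M$ be the class with $\|DM\|\le1$ and $DM$ 1-Lipschitz. This is the smoothness condition in Assumption 4 of Li et al., with normalized constants.

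**Assumption 1 (Buffer).** *Let $k\ge3$, $h=N^{-1/k}$ and $0<\sigma\le h$. For $1\le i\le N$,*
$$x_i=(s_i,a_i),\qquad a_i=\pi(s_i)+\sigma\xi_i,\qquad y_i=M(x_i)+\tau\zeta_i.$$
*The $s_i$ are uniform on $\mathcal S$, the $\xi_i,\zeta_i$ are standard Gaussian, and all are independent. The policy $\pi\in C^2(\mathbb R^k;\mathbb R^m)$ is fixed and known, with bounded first and second derivatives.*

The target is the action Jacobian $B_M(s)=\partial_aM(s,\pi(s))$. The risk of an estimator $\hat B$ is
$$\operatorname{Risk}(\hat B)=\sup_{M\in\mathcal M}\mathbb E\int_{\mathcal S}\|\hat B(s)-B_M(s)\|\,ds.$$

**Back-propagation:** Let $\pi_\phi$ be a policy family. Along a rollout, a gradient model $F$ computes the sensitivities $X_t$ of the states to $\phi$ by
$$X_{t+1}=(\partial_sF+\partial_aF\,D\pi_\phi)X_t+\partial_aF\,\partial_\phi\pi_\phi,\qquad X_0=0. \tag{1}$$

**The DDPPO objective:** Let $\mathcal N_i$ index the $n$ nearest neighbours of $x_i$. The gradient model minimizes $\mathcal L=P+wR$ over a class $\mathcal F$, where $P$ is a prediction loss and
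$$R(F)=\frac1{Nn}\sum_i\sum_{j\in\mathcal N_i}\|DF(x_i)(x_j-x_i)-(y_j-y_i)\|^2. \tag{2}$$

**Assumption 2 (Training).** *The numbers $w>0$ and $n\ge1$ are fixed, and*
$$0\le P(F)\le \frac CN\sum_i\|F(x_i)-y_i\|^2.$$
*The fitted model $\hat F$ has objective within $\min(\sigma^2,h^4)$ of the infimum. At least one of the following holds:*

- *(i) $n\ge k+m$, and $\mathcal F$ is any class of differentiable maps.*
- *(ii) $\mathcal F=\{F_\theta\}$ is a fixed finite-dimensional family, and $(\theta,x)\mapsto DF_\theta(x)$ is definable in the real exponential field.*

Alternative (ii) includes fixed sigmoid, tanh and Swish architectures with unrestricted weights. The condition on $P$ covers squared loss. It also covers Gaussian negative log-likelihood with a fixed variance floor, after optimizing the variance and subtracting a constant.

**Notations:** Norms are Euclidean or Frobenius. Constants $C,c_0>0$ may change between lines. They depend on fixed problem data such as $k,m,\pi$, and never on $N,\sigma,\tau$. We write $a_N\ll b_N$ if $a_N/b_N\to0$.

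We write $U_i\preceq V_i$ if, for every $\eta>0$, there is $C_\eta$ such that the following holds for all large $N$: with probability at least $1-\eta$, all but $\eta N$ indices satisfy $U_i\le C_\eta V_i$.

The policy is *curved* if the Hessians of its $m$ components are linearly independent at almost every state. For scalar actions, this means that its Hessian is nonzero almost everywhere.

## 3 Related Work

**Gradients through learned models:** Clavera et al. (2020), Li et al. (2022) and Zhang et al. (2023) bound policy-gradient error in terms of a model's derivative error. Amigo et al. (2025) combine simulator rollouts with learned Jacobians. We study how small the derivative error can be made with a given amount of exploration.

**Regression near a manifold:** Loss of identifiability under feedback is classical (Forssell & Ljung, 1999). The closest antecedent of Theorem 1 is Liu, He & Tsai (2023). They show that curvature changes the normal coefficient of a local linear regression, and that noise regularizes it. That mechanism is theirs. Theorem 1 locates its sample-size threshold for the joint DDPPO objective over general model classes.

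**Differencing and treatment effects:** Our estimator combines differencing (Yatchew, 1997) with regression on treatment residuals (Robinson, 1988). Gao & Han (2020) and Kennedy et al. (2024) give minimax rates for treatment effects under unknown assignment mechanisms, and the former allow vanishing noise. Here the assignment is known and has small amplitude. For $\tau\ge h^2$, our rate is the usual Lipschitz regression rate at noise level $\tau/\sigma$ (Stone, 1982). The new regime is $\tau<h^2$, including exact observations.

**Randomized integration:** The exponent $2/k+1/2$ also governs randomized integration of twice differentiable functions (Bakhvalov, 1959). Lower bounds there use unobserved regions. In our problem the effect of the actions enters the observed values, so a different argument is needed.

## 4 Gradient Learning under Limited Exploration

We first analyze DDPPO, then give the general lower bound, and finally give an estimator that attains it. The proofs are in Appendix A.

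### 4.1 The Threshold of the Directional Derivative Loss

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\tau=0$.*

*(a) If $\sigma\gg h^2$ and $M\in\mathcal F$, then*
$$\|D\hat F(x_i)-DM(x_i)\|\preceq h^2/\sigma.$$

*(b) Let $\sigma\ll h^2$ and let $\pi$ be curved. For fixed $\bar s,A,B$ and $c\ne0$, put*
$$M(s,a)=\bar s+As+B\big(a-\pi(s)/c\big),\qquad F^\circ(s,a)=\bar s+As+(1-1/c)Ba.$$
*If $\mathcal F$ contains the affine map $F^\circ$, then, whether or not it contains $M$,*
$$\|D\hat F(x_i)-DF^\circ\|\preceq\sigma/h^2.$$

*(c) Let $\sigma\ll h^2$, let $\pi$ be curved, and let $n\ge k+m$. Let $\hat F$ be an exact minimizer over all $C^1$ maps. Suppose $M$ is $C^2$ and, for almost every $s$, the quadratic map*
$$Q_s(v)=D^2M(s,\pi(s))\big[(v,D\pi(s)v),(v,D\pi(s)v)\big]$$
*is nonzero. Then $1\preceq\|\partial_a\hat F(x_i)-\partial_aM(x_i)\|$.*

**Remark:** Part (b) describes a controller that cancels a fraction $c$ of a nonlinear drift. With full cancellation, the fitted model reports that actions have no effect. With partial cancellation, $0<c<1$, it reports the wrong sign. Part (c) shows that, for unrestricted models, inconsistency does not depend on this special structure.

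**Corollary 1.** *In Theorem 1(b), suppose that the Jacobians of the maps in $\mathcal F$ have a common Lipschitz constant, and that $s\mapsto M(s,\pi(s))$ preserves $\mathcal S$. Let $\pi_\phi$ be a $C^1$ family with $\pi_{\phi_0}=\pi$. For a fixed horizon $H$ and a $C^1$ state reward $r$, let $J(\phi)=\mathbb E\sum_{t=0}^H\gamma^tr(s_t)$ along noise-free rollouts started in $\mathcal S$.*

*Then the policy gradient computed at $\phi_0$ with an exact prediction model and the gradient model $\hat F$ converges in probability to $(1-1/c)\nabla J(\phi_0)$.*

### 4.2 A Lower Bound for Every Learner

Define
$$\rho=\min\Big\{1,\Big(\frac{h^4+\tau^2}{N\sigma^2}\Big)^{1/(k+2)}\Big\}. \tag{3}$$

An *adaptive learner* sees all the $s_i$ and $\xi_i$ in advance. It chooses $a_i$ after observing $y_1,\dots,y_{i-1}$, subject only to
$$\|a_i-\pi(s_i)\|\le\sigma(1+\|\xi_i\|). \tag{4}$$
The actions of Assumption 1 are a special case.

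**Theorem 2.** *Under Assumption 1, and also when its actions are replaced by those of any adaptive learner, the following hold.*

*(a) Every estimator has $\operatorname{Risk}(\hat B)\ge c_0\rho$.*

*(b) Let $J(\phi)$ be the expected first coordinate of the next state under the policy $\pi+\phi e_1$, from a uniform state. For every rule that guesses the sign of $J'(0)$, there is $M\in\mathcal M$ with $|J'(0)|\ge c_0$ on which its success probability is at most*
$$\frac12+\frac{C\sigma\sqrt N}{h^2+\tau}.$$

**Remark:** The gradient error $\epsilon_f^g$ of Li et al. is a uniform bound, so it dominates our integrated error up to a constant. On these data, no training procedure can guarantee an expected $\epsilon_f^g$ of smaller order than $\rho$.

### 4.3 An Estimator That Attains the Bound

Algorithm 1 changes the loss (2) in two ways. It cancels affine dependence on the state exactly, with weights chosen from the states alone. It then regresses on the exploration noise $\xi_j=(a_j-\pi(s_j))/\sigma$ rather than on the action. Given the states, the curvature remainder is independent of this regressor and averages out.

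---

**Algorithm 1** Second-difference estimate of $B_M(s)$

1. Set $q=\max\{\lceil\rho/h\rceil,m+1\}$, $K=q^k$ and $n_0=2(k+2)K$. If $n_0>N$, return $0$.
2. Take the $n_0$ sample states nearest to $s$. Let $r_s$ be their largest distance from $s$.
3. Divide $s+[-r_s,r_s]^k$ into $K$ equal subcubes. Using only these states, form $K$ disjoint groups of $k+2$ samples, each group lying in one subcube.
4. For each group $G$, use its states to choose a unit vector $(c_j)_{j\in G}$ with $\sum c_j=0$ and $\sum c_js_j=0$.
5. Set $Y_G=\sum_{j\in G}c_jy_j$ and $Z_G=\sum_{j\in G}c_j\xi_j$.
6. Return $\hat B(s)=\arg\min_B\sum_G\|Y_G-\sigma BZ_G\|^2$.

---

Step 3 is possible because each subcube leaves at most $k+1$ points ungrouped. Step 4 imposes $k+1$ linear conditions on $k+2$ unknowns.

**Theorem 3.** *Under Assumption 1, Algorithm 1 has $\operatorname{Risk}(\hat B)\le C\rho$.*

**Remark:** For $\tau=0$, Theorems 2 and 3 show that the minimax risk tends to zero exactly when $\sigma\gg N^{-2/k-1/2}$. Throughout the range
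$$N^{-2/k-1/2}\ll\sigma\ll N^{-2/k},$$
the buffer contains enough information, yet the DDPPO objective can give the wrong answer.

## 5 A Worked Example

Take $m=1$, $\tau=0$, and let $\bar s$ be the centre of the cube. Set
$$\pi(s)=\tfrac12\|s\|^2,\qquad M(s,a)=\bar s+\frac{a-\|s\|^2}{2k}\,e_1.$$
Then $M\in\mathcal M$, the closed loop preserves $\mathcal S$, and Theorem 1(b) applies with $c=1/2$.

Let $P$ be squared loss. Let $\mathcal F$ consist of affine maps plus a term $u\|s\|^2$ with $\|u\|\le1$. This class contains both $M$ and $F^\circ$, and it satisfies Assumption 2(ii).

**Without the gradient loss:** For $N\ge k+3$ and any $\sigma>0$, least squares recovers $M$ almost surely. Indeed, the sample columns $1,s,\|s\|^2,a$ are almost surely linearly independent. The policy gradient is exact.

**With the gradient loss:** For any fixed $w>0$ and $n\ge1$, and $\sigma\ll N^{-2/k}$, Corollary 1 shows that the computed policy gradient converges to $-\nabla J$.

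**With Algorithm 1:** The action Jacobian is estimated consistently when $\sigma\gg N^{-2/k-1/2}$, without knowledge of the quadratic form of $M$.

## 6 Conclusions and Future Work

For deterministic dynamics and independent states, the nearest-neighbour gradient loss has exploration threshold $N^{-2/k}$ under Assumption 2. The optimal threshold is $N^{-2/k-1/2}$, and adaptive actions of the same amplitude do not lower it.

The results concern one known behaviour policy, fixed dimensions with $k\ge3$, and near-minimizers of the training objective. We ran no experiments and make no claim about which regime the benchmarks of Li et al. occupy. Dependent trajectories and buffers that mix many policies remain to be treated.

## A Proofs of the Theorems

We state the lemmas first and prove them in A.4.

**Lemma 1.** *The distance $r_s$ from a fixed $s\in\mathcal S$ to its $n_0$-th nearest sample state satisfies $\mathbb Er_s^4\le C(n_0/N)^{4/k}$. For fixed $n$, the distance $d_i$ from $x_i$ to its $n$-th nearest neighbour satisfies $\mathbb Ed_i^4\le Ch^4$.*

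Describe a sample $j$ near sample $i$ by $v=(s_j-s_i)/h$ and its noise $\xi'=\xi_j$.

**Lemma 2.** *Fix $p\le n$. Let $\Phi_N\ge0$ be measurable functions of $(s,\xi,v_1,\xi_1',\dots,v_p,\xi_p')$ with $\liminf_N\Phi_N>0$ almost everywhere. Let $\Phi_{N,i}$ be the value at sample $i$ and its $p$ nearest neighbours. Then $1\preceq\Phi_{N,i}$.*

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Suppose also that either $\sigma\gg h^2$, or $\sigma\ll h^2$ and $\pi$ is curved. Put $\lambda=\max(\sigma,h^2)$. For a fixed matrix field $\Gamma$, let $E_i=DF(x_i)-\Gamma(x_i)$. Then*
$$\lambda\|E_i\|\preceq\max_{j\in\mathcal N_i}\|E_i(x_j-x_i)\|,$$
*with the constant and the probability event common to all $F\in\mathcal F$.*

The lower bound uses a random drift. Fix a smooth function $\chi$ that equals one on $[-\frac12,\frac12]^k$ and is supported in $(-1,1)^k$. Put $h_\ell=2^{-\ell}h$. For $\nu=(\ell,z,\alpha)$ with $\ell\ge0$, $z\in\mathbb Z^k$ and a multi-index $|\alpha|\le2$, define
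$$\psi_\nu(s)=\kappa_0\,2^{-\ell}h_\ell^2\,\chi(s/h_\ell-z)(s/h_\ell-z)^\alpha,\qquad b(s)=\sum_\nu\omega_\nu\psi_\nu(s). \tag{5}$$
The $\omega_\nu$ are independent with density $p_0(u)=\frac{15}{16}(1-u^2)_+^2$, whose Fisher information is $10$. Indices sharing $(\ell,z)$ form a *block*.

Supports have bounded overlap at each level, and level $\ell$ has $C^2$ norm at most $C\kappa_02^{-\ell}$. Fix $\kappa_0$ so that the first and second derivatives of $b$ always have norm at most $1/2$.

**Lemma 4.** *Almost surely there are coefficient vectors $t^{(1)},\dots,t^{(N)}$, determined by the states, with*
$$\sum_\nu t^{(i)}_\nu\psi_\nu(s_j)=\mathbf 1\{i=j\}.$$
*Each is supported in one block, and each block is used by at most three of them. Moreover, $\mathbb E[\|t^{(i)}\|^2\mid s_i]\le Ch^{-4}$.*

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $d_H$.

**Lemma 5.** *Fix an adaptive learner and scalar functions $f_0,f_1$ of $(s,a)$. Suppose $|f_1-f_0|(s,a)\le\bar\delta(s,\xi)$ for all actions allowed by (4). Let $\mathbb P_0,\mathbb P_1$ be the laws of the data under $M=(b+f_0)e_1$ and $M=(b+f_1)e_1$, averaged over $b$. Then*
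$$d_H^2(\mathbb P_0,\mathbb P_1)\le\frac{CN\,\mathbb E\bar\delta(s_1,\xi_1)^2}{h^4+\tau^2}.$$

### A.1 Proof of Theorem 1 and Corollary 1

For (a) and (b), we compare $\hat F$ with a model of small loss and apply Lemma 3. For any model $F$, the triangle inequality gives
$$\frac1{Nn}\sum_i\sum_{j\in\mathcal N_i}\|(D\hat F-DF)(x_i)(x_j-x_i)\|^2\le2R(\hat F)+2R(F). \tag{6}$$

**Part (a).** We have $P(M)=0$. Taylor's theorem and Lemma 1 give
$$R(M)\le \frac CN\sum_i d_i^4=O_P(h^4).$$
Near-minimality and $P\ge0$ then give $R(\hat F)=O_P(h^4)$. Apply (6) with $F=M$, followed by Markov's inequality over the indices:
$$\max_{j\in\mathcal N_i}\|(D\hat F-DM)(x_i)(x_j-x_i)\|\preceq h^2.$$
Lemma 3 with $\lambda=\sigma$ proves the claim.

**Part (b).** The data satisfy the exact identity
$$y_i=F^\circ(x_i)+\sigma B\xi_i/c.$$
In fixed dimension, a point is among the $n$ nearest neighbours of at most $Cn$ other points (Stone, 1977). Therefore
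$$\mathcal L(F^\circ)\le\frac{C\sigma^2}N\sum_i\|\xi_i\|^2=O_P(\sigma^2).$$
The argument of part (a), with $F=F^\circ$ and $\lambda=h^2$, proves the claim.

**Part (c).** Values and Jacobians at distinct points can be prescribed freely. Hence an exact minimizer solves the least-squares problem for each $D\hat F(x_i)$ separately.

Use the coordinates $x_j-x_i=T_iz_{ij}$ of (8) below, with $\lambda=h^2$. The matrix $h^{-2}(D\hat F-DM)(x_i)T_i$ is the least-squares coefficient for regressing
$$h^{-2}\big[y_j-y_i-DM(x_i)(x_j-x_i)\big]$$
on $z_{ij}$. Its action block is exactly $(\partial_a\hat F-\partial_aM)(x_i)$.

For a fixed local configuration, the responses converge to $\frac12Q_s(v_j)$ and the regressors converge to $(v_j,\frac12D^2\pi(s)[v_j,v_j])$. Since $\pi$ is curved, the limiting design has full rank almost everywhere. The limiting action block is thus a rational function of $v_1,\dots,v_n$.

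This function is not identically zero. For almost every $v_1,\dots,v_{k+m}$, the corresponding regressors form a basis. Also, no linear function of $v$ matches $Q_s$ at these points, because $Q_s\ne0$ and $k+m\ge k+1$. Set the remaining $v_j$ to zero. Least squares then interpolates, and its action block must be nonzero.

The limiting action block is therefore nonzero almost everywhere. Apply Lemma 2, taking $\Phi_N$ to be the norm of the action block, or zero for singular designs. ∎

**Corollary 1.** Partition $\mathcal S$ into cubes of side $\epsilon$. With probability tending to one, each contains at least $\epsilon^kN/2$ samples with $\sigma\|\xi_i\|\le\epsilon$. Apply part (b) with $\eta<\epsilon^k/2$ and use the common Lipschitz constant. Since $\epsilon$ is arbitrary,
$$\sup_{s\in\mathcal S}\|D\hat F(s,\pi(s))-DF^\circ\|\to0\quad\text{in probability}.$$

In (1), both $M$ and $F^\circ$ have closed-loop matrix $A+(1-1/c)B\,D\pi$. Their forcing terms differ by the factor $1-1/c$. Every sensitivity computed with $F^\circ$ is therefore $1-1/c$ times the true one. Over a fixed horizon, (1) is continuous in the Jacobians, which finishes the proof. ∎

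### A.2 Proof of Theorem 2

**Part (a).** Put $\epsilon=1/\lceil1/\rho\rceil\in[\rho/2,\rho]$. Partition $\mathcal S$ into cubes $Q$ of side $\epsilon$, with centres $s_Q$. Fix a smooth function $\varphi(u,v)$, compactly supported in $(-\frac12,\frac12)^k\times\mathbb R^m$, such that
$$\varphi(u,0)=0,\qquad\int\|\partial_v\varphi(u,0)\|\,du>0.$$
For signs $\vartheta_Q\in\{-1,1\}$, define
$$f_\vartheta(s,a)=\kappa\epsilon^2\sum_Q\vartheta_Q\,\varphi\Big(\frac{s-s_Q}\epsilon,\frac{a-\pi(s)}\epsilon\Big).$$
The summands have disjoint supports, and the first and second derivatives are bounded by $C\kappa$. For small $\kappa$, every map $(b+f_\vartheta)e_1$ belongs to $\mathcal M$. Its action Jacobian does not depend on $b$.

For actions satisfying (4), flipping $\vartheta_Q$ changes $f_\vartheta$ by at most
$$C\kappa\epsilon\sigma(1+\|\xi\|)\mathbf 1\{s\in Q\}.$$
By Lemma 5 and (3), the two data laws satisfy
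$$d_H^2\le\frac{C\kappa^2N\sigma^2\epsilon^{k+2}}{h^4+\tau^2}\le C\kappa^2.$$
Fix $\kappa$ so that their total variation distance is at most $1/2$.

The two action Jacobians have $L^1(Q)$ distance $\Delta\ge c_0\epsilon^{k+1}$. By the triangle inequality, the average of any estimator's two expected errors on $Q$ is at least $\Delta(1-\mathrm{TV})/2\ge\Delta/4$. Average over the other signs and sum over the $\epsilon^{-k}$ cubes, as in Assouad's method. The Bayes risk is at least $c_0\epsilon$, and so is the worst-case risk.

**Part (b).** Take $f_\pm(s,a)=\pm\kappa\sin\langle e_1,a-\pi(s)\rangle$ with $\kappa$ small. Then $(b+f_\pm)e_1\in\mathcal M$ and $J'(0)=\pm\kappa$. Lemma 5 applies with $\bar\delta=2\kappa\sigma(1+\|\xi\|)$ and gives
$$\mathrm{TV}\le \frac{C\sigma\sqrt N}{h^2+\tau}.$$
Every test has average success probability at most $(1+\mathrm{TV})/2$. ∎

### A.3 Proof of Theorem 3

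Since $\sigma\le h$, we have $\rho\ge h$, and hence $\rho\le qh\le C\rho$. If $n_0>N$, then $\rho\ge c_0$ and the zero estimator suffices. Otherwise $\rho<1$, so
$$\rho^{k+2}=\frac{h^4+\tau^2}{N\sigma^2}.$$

Fix $s$ and condition on the sample states. The $Z_G$ are independent standard Gaussian vectors. Put $\mu(s)=M(s,\pi(s))$, and write
$$Y_G=\sigma B_M(s)Z_G+U_G+V_G,\qquad U_G=\sum_{j\in G}c_j\big(\mu(s_j)+\tau\zeta_j\big).$$

The $U_G$ are conditionally independent of all the $\xi_j$. The map $\mu$ has Lipschitz Jacobian, the weights annihilate affine functions, and each group has diameter at most $Cr_s/q$. Thus
$$\mathbb E\|U_G\|^2\le C\big((r_s/q)^4+\tau^2\big).$$
Taylor's theorem in the action and the Lipschitz continuity of $B_M$ give
$$\|V_G\|\le C\sum_{j\in G}\big(\sigma r_s\|\xi_j\|+\sigma^2\|\xi_j\|^2\big).$$

Stack these vectors as the rows of $Z,U,V$, and let $Z^+=(Z^\top Z)^{-1}Z^\top$. The transposed estimation error is $\sigma^{-1}Z^+(U+V)$. Since $K\ge2m+2$, the inverse Wishart mean gives
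$$\mathbb E\|Z^+\|^2=\frac m{K-m-1}\le\frac{2m}K.$$

By rotation invariance, $\mathbb E(Z^+)^\top Z^+$ is a multiple of $I_K$. Independence therefore gives $\mathbb E\|Z^+U\|^2\le2mK^{-2}\mathbb E\|U\|^2$. Bounding the $V$ term by Cauchy–Schwarz, we obtain
$$\mathbb E\big[\|\hat B(s)-B_M(s)\|\mid s_1,\dots,s_N\big]\le C\Big(\frac{(r_s/q)^2+\tau}{\sigma\sqrt K}+r_s+\sigma\Big). \tag{7}$$

Lemma 1 gives $\mathbb Er_s^2\le Cq^2h^2$. Also $K\ge N\rho^k$. The expectation of (7) is thus at most
$$C\Big(\frac{h^2+\tau}{\sigma\sqrt{N\rho^k}}+\rho\Big)\le C\rho.$$
Integrating over $s$ finishes the proof. ∎

### A.4 Proofs of the Lemmas

*Proof of Lemma 1.* Let $V$ be the volume of the part of $\mathcal S$ within distance $r_s$ of $s$. It has distribution $\operatorname{Beta}(n_0,N+1-n_0)$, so $\mathbb EV^2\le2(n_0/N)^2$. Since $V\ge c_0r_s^k$ and $4/k\le2$, Jensen's inequality proves the first claim.

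For the second, let $I$ index the $n$ other states nearest to $s_i$, and let $r$ be their largest distance from it. Then
$$d_i\le Cr+\sigma\|\xi_i\|+\sigma\sum_{j\in I}\|\xi_j\|.$$
The set $I$ is independent of the noises, and $\sigma\le h$. ∎

*Proof of Lemma 2.* By Lemma 1, $\Pr(d_i>Lh)\le CL^{-4}$. Let $\mathsf m_L$ be the finite product measure that is Lebesgue measure in $s\in\mathcal S$ and in each $\|v_j\|\le L$, and Gaussian measure in the noises. Since $Nh^k=1$, a union bound over ordered $p$-tuples gives
$$\Pr(\Phi_{N,i}<\iota)\le CL^{-4}+\mathsf m_L\{\Phi_N<\iota\},$$
where configurations leaving the cube are omitted.

By the reverse Fatou lemma, the last term has limit superior at most $\mathsf m_L\{\liminf\Phi_N\le\iota\}$. This tends to zero with $\iota$. Choose $L$ and then $\iota$ so that the probability is eventually at most $\eta^2$. Apply Markov's inequality to the number of exceptional indices. ∎

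*Proof of Lemma 3.* Define $z_{ij}$ by
$$x_j-x_i=T_iz_{ij},\qquad T_i=\begin{pmatrix}hI&0\\hD\pi(s_i)&\lambda I\end{pmatrix}. \tag{8}$$
Because $\lambda\le h$, we have $\|T_i^{-1}\|\le C/\lambda$. It suffices to prove $\|E_iT_i\|\preceq\max_j\|E_iT_iz_{ij}\|$, uniformly over $F$.

For fixed $(s,\xi,v,\xi')$, Taylor's theorem shows that $z_{ij}$ converges to
$$z^\circ=\begin{cases}(v,\ \xi'-\xi),&\sigma\gg h^2,\\ (v,\ \tfrac12D^2\pi(s)[v,v]),&\sigma\ll h^2.\end{cases}$$
For almost every $(s,\xi)$ and every $u\ne0$, the set $\{(v,\xi'):\langle u,z^\circ\rangle=0\}$ is null. In the second regime, this holds because curvature makes $\langle u,z^\circ\rangle$ a nonzero polynomial in $v$.

*Alternative (i).* Almost every $(k+m)$-tuple of limiting vectors is linearly independent. Apply Lemma 2 to the least singular value of the matrix formed by the $z_{ij}$ of the $k+m$ nearest neighbours. The resulting bound holds for all matrices $E_i$ at once.

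*Alternative (ii).* Treat one output row at a time, and use only the nearest neighbour $j(i)$. Form the records
$$W_i=(x_i,\ z_{i,j(i)},\ T_i,\ \Gamma(x_i)).$$
For a record $(x,z,T,\Gamma)$, let $u$ be the chosen row of $(DF_\theta(x)-\Gamma)T$. Let $A_\theta$ be the set of records with $|\langle u,z\rangle|<\iota\|u\|$.

A family of sets definable in the real exponential field has finite VC dimension (Wilkie, 1996; Laskowski, 1992). Hence the sets $A_\theta$ have VC dimension at most some $V_0$ independent of $N$ and $\iota$. For fixed $t\le N$, exchangeability and convexity give
$$\mathbb E\sup_\theta\frac1N\sum_{i\le N}\mathbf 1_{A_\theta}(W_i)\le\mathbb E\sup_\theta\frac1t\sum_{i\le t}\mathbf 1_{A_\theta}(W_i). \tag{9}$$

We next replace the first $t$ records by independent ones. With probability $1-o(1)$, the state balls of radius $Lh$ around $s_1,\dots,s_t$ are disjoint. Their union has probability $O(1/N)$. By the binomial–Poisson approximation, the other samples in these balls can be coupled, with error $o(1)$, to independent Poisson samples with intensity $N$ times the law of $x_1$.

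Form $W_i'$ from $x_i$ and its nearest point in the $i$-th Poisson sample. If that sample is empty, use a symbol outside every $A_\theta$. The $W_i'$ are independent and identically distributed. On the coupling event, $W_i'=W_i$ whenever $d_i\le Lh$.

For fixed $\theta$, the vector $u$ depends only on $x_i$. A union bound over the Poisson points gives
$$\Pr(W_i'\in A_\theta)\le g_N(\iota):=\mathbb E_{s,\xi}\sup_{\|u\|=1}\int_{\|v\|\le L}\Pr_{\xi'}\big(|\langle u,z\rangle|<\iota\big)\,dv.$$
For a finite measure that charges no linear hyperplane, the largest mass of a slab $\{|\langle u,z\rangle|\le2\iota\}$ tends to zero with $\iota$. This follows from compactness of the unit sphere and the reverse Fatou lemma. Since $z\to z^\circ$, dominated convergence gives $\lim_{\iota\downarrow0}\limsup_Ng_N(\iota)=0$.

For $t$ independent samples, the expected uniform deviation over a class of VC dimension $V_0$ is at most $C\sqrt{V_0/t}$. Thus (9) is at most
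$$CL^{-4}+g_N(\iota)+C\sqrt{V_0/t}+o(1).$$
Choosing $L$, then $\iota$, then $t$ makes this arbitrarily small. Markov's inequality and a union over the $k$ rows finish the proof. ∎

*Proof of Lemma 4.* Fix $i$. Let $\ell$ be the first level at which the ball of radius $2\sqrt k\,h_\ell$ around $s_i$ contains at most two other states, and let $I$ index them. Choose $z\in\mathbb Z^k$ nearest to $s_i/h_\ell$. The function
$$\chi(s/h_\ell-z)\prod_{j\in I}\frac{\langle s-s_j,\ s_i-s_j\rangle}{\|s_i-s_j\|^2}$$
is supported in this ball. It equals one at $s_i$ and zero at all other sample states.

It is a combination of the functions in block $(\ell,z)$, with coefficients satisfying
$$\|t^{(i)}\|^2\le Ch^{-4}2^{6\ell}\,\Pi,\qquad \Pi=\prod_{j\in I}\frac{h_\ell^2}{\|s_i-s_j\|^2}.$$
Every sample that uses this block lies in its support, so at most three samples use it.

For a fixed level $\ell$ and $j\ne i$, put
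$$w_j=\Big(\frac{4\sqrt k\,h_\ell}{\|s_i-s_j\|}\Big)^2\mathbf 1\{\|s_i-s_j\|\le4\sqrt k\,h_\ell\}.$$
Given $s_i$, these variables are independent. Since $k\ge3$, the function $\|v\|^{-2}$ is locally integrable, and
$$\sum_j\mathbb E[w_j\mid s_i]\le CNh_\ell^k=C2^{-k\ell}.$$

If the chosen level is $\ell\ge1$, the previous ball contains at least three other states. We can extend $I$ to three indices, each with $w_j\ge1$. Hence $\Pi$ is at most the sum of $w_jw_{j'}w_{j''}$ over distinct triples, which has conditional mean at most $C2^{-3k\ell}$.

If the chosen level is zero, then $\Pi\le1+\sum_jw_j+\sum_{j\ne j'}w_jw_{j'}$, which has bounded conditional mean. Summing over the levels,
$$\mathbb E[\|t^{(i)}\|^2\mid s_i]\le Ch^{-4}\sum_{\ell\ge0}2^{(6-3k)\ell}\le Ch^{-4}.\qquad∎$$

*Proof of Lemma 5.* Revealing additional variables can only increase Hellinger distance. We use this in two ways.

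If $\tau>0$, reveal $b$. The chain rule for Gaussian observations gives
$$d_H^2\le\mathrm{KL}\le\frac{N\,\mathbb E\bar\delta^2}{2\tau^2}. \tag{10}$$

For the second bound, put $\beta_i=b(s_i)$ and
$$\omega^\perp=\omega-\sum_i\beta_it^{(i)}.$$
Reveal the states, all $\xi_i$ and $\zeta_i$, the learner's random seed, and $\omega^\perp$. These variables have the same law under both hypotheses.

Only finitely many blocks are used by the $t^{(i)}$. Given the states and all other coefficients, the change of variables from $\omega$ to $(\omega^\perp,\beta)$ is an affine bijection onto the product of an affine subspace and $\mathbb R^N$. The conditional density of $\beta$ is therefore
$$p(\beta)\propto\prod_{\nu\text{ in used blocks}}p_0\Big(\omega_\nu^\perp+\sum_i\beta_it_\nu^{(i)}\Big).$$
By Lemma 4, this density factorizes over groups of at most three indices. Its square root is Lipschitz and compactly supported. Its scores are
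$$S_i=\partial_i\log p(\beta)=\sum_\nu t^{(i)}_\nu\frac{p_0'}{p_0}(\omega_\nu).$$
Averaging over $\omega$ with the states fixed gives
$$\mathbb E_\omega S_i^2=10\|t^{(i)}\|^2. \tag{11}$$

Interpolate by $f_\theta=(1-\theta)f_0+\theta f_1$. After subtracting the revealed noise, the informative observations are $Y_i=\beta_i+f_\theta(x_i)$. Each $x_i$ is a function of the revealed variables and $Y_1,\dots,Y_{i-1}$. The map $Y\mapsto\beta$ is thus a triangular translation and preserves Lebesgue measure. Consequently $Y$ has conditional density
$$p\big((Y_i-f_\theta(x_i))_{i\le N}\big).$$
Differentiate its square root in $\theta$ and apply Cauchy–Schwarz. With $\delta_i=(f_1-f_0)(x_i)$, the conditional squared Hellinger distance is at most
$$\frac14\int_0^1\mathbb E_\theta\Big(\sum_i\delta_iS_i\Big)^2d\theta. \tag{12}$$

It remains to handle the dependence of $\delta_i$ on earlier observations. Keep the revealed variables fixed, and let $\mathcal G_l$ be generated by $\beta_1,\dots,\beta_l$. Under each $\theta$, the variable $\delta_i$ is $\mathcal G_{i-1}$-measurable. Define
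$$\Delta_{li}=\mathbb E[S_i\mid\mathcal G_l]-\mathbb E[S_i\mid\mathcal G_{l-1}].$$

Integrating $\partial_ip$ in its $i$-th coordinate shows that $\mathbb E[S_i\mid\mathcal G_l]=0$ for $l<i$. Independence of the groups shows that $\Delta_{li}=0$ unless $l$ and $i$ are in the same group, written $i\sim l$. Hence
$$\sum_i\delta_iS_i=\sum_l\ \sum_{i\le l,\ i\sim l}\delta_i\Delta_{li}.$$
The inner sums are martingale differences, each with at most three terms. It follows that
$$\mathbb E_\theta\Big(\sum_i\delta_iS_i\Big)^2\le3\sum_i\bar\delta(s_i,\xi_i)^2\,\mathbb ES_i^2.$$

Insert this into (12) and average over the revealed variables. Equation (11) and Lemma 4 give
$$d_H^2\le CNh^{-4}\,\mathbb E\bar\delta^2.$$
Taking the smaller of this bound and (10) proves the lemma. ∎
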